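\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newcommand{\E}{{\bf E}}
\newcommand{\Pp}{{\bf P}}
\newcommand{\R}{{\bf R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\title{Convergence in Transportation Distance\\ without the Doubling Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a complete separable metric space, we characterize the convergence of probability measures in transportation distance for a continuous non-decreasing cost of the distance, with no restriction on its growth and no moment assumption. For each limit law we find all the moment conditions which are sufficient for this convergence and all those which are necessary. Whenever a sufficient one exists, there is a weakest one, and it is explicit. As an application, we give necessary and sufficient conditions for the multivariate CLT with the cost $\exp(\beta|x-y|^2)-1$.
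\end{abstract}

\section{Introduction}

Throughout, $(M,d)$ is a complete separable metric space, $a\in M$ is a fixed point, and $c(x,y)=C(d(x,y))$, where $C:[0,\infty)\to[0,\infty)$ is continuous, non-decreasing, and vanishes exactly at $0$. For Borel probability measures $\nu$ and $\mu$ on $M$, the transportation distance is
$$T_c(\nu,\mu)=\inf_\pi\int c(x,y)\,d\pi(x,y)\in[0,\infty],$$
where $\pi$ runs over the couplings of $\nu$ and $\mu$. We ask what has to be added to the weak convergence $\mu_n\Longrightarrow\mu$ in order to get $T_c(\mu_n,\mu)\to0$.

For $C(t)=t^p$ the classical answer is the convergence of the $p$-th moments; see Bickel and Freedman \cite{BF} and Villani \cite[Theorem 6.9]{V}. For a general $C$, Ekisheva and Houdr\'e \cite[Theorem 2]{EH} showed that, when the integrals are finite,
\begin{equation}\label{EH}
\mu_n\Longrightarrow\mu\quad\text{and}\quad\int C(2d(x,a))\,d\mu_n\to\int C(2d(x,a))\,d\mu
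\end{equation}
imply $T_c(\mu_n,\mu)\to0$. They obtained the converse under the doubling condition $C(2t)\le\lambda C(t)$, and noted that this case is equivalent to an earlier theorem of Rachev.

The later results known to us keep either the doubling condition or the factor $2$. Kroshnin \cite[Theorem 2.15]{K} gave a convergence criterion which needs no moments, for costs satisfying $c(x,y)\le A+B(c(x,z)+c(z,y))$. For our costs on a normed space, this inequality is the doubling condition at infinity. For empirical measures, Larsson, Park and Wiesel \cite{LPW} and Staudt and Hundrieser \cite{SH} obtained rates without doubling. They assume moments of a majorant $G(x)+G(y)\ge c(x,y)$, and on $\R^k$ any such majorant has $G(x)+G(-x)\ge C(2|x|)$.

We remove both restrictions. Theorem 2 gives a necessary and sufficient condition for $T_c(\mu_n,\mu)\to0$ which is valid for every $C$ and every $\mu$. It also determines how far one can go with moments. The best possible replacement for $C(2d(x,a))$ in \eqref{EH} turns out to be
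\begin{equation}\label{Phi}
\Phi_\mu(x)=\min\big\{s>0:\ s\,\mu\{y:c(x,y)\le s\}\ge1\big\},
\end{equation}
and we characterize the pairs $(C,\mu)$ for which the resulting condition is also necessary. For example, let $C(t)=e^t-1$, a cost for which \eqref{EH} is not necessary, and let $\gamma$ be the standard Gaussian measure on $\R^k$. Then
\begin{equation}\label{exp}
T_c(\mu_n,\gamma)\to0\Longleftrightarrow
\begin{cases}
(a)\ \mu_n\Longrightarrow\gamma,\\
(b)\ \int e^{|x|-\sqrt{2|x|}}\,d\mu_n\to\int e^{|x|-\sqrt{2|x|}}\,d\gamma.
\end{cases}
\end{equation}
For $C(t)=e^{\beta t^2}-1$ no equivalence of this form exists. Theorem 2 still applies, and leads to necessary and sufficient conditions for the CLT (Theorem 3).

The general results are stated in Section 2 and the applications in Section 3. The proofs are in Section 4.

\section{Criteria for Convergence in Transportation Distance}

We write $B(x,r)$ for a closed ball, and $M_R=\{x:d(x,a)>R\}$. The letter $K$ denotes finite positive constants which may change from line to line. For a measure $\alpha$ of mass at most one and a probability measure $\mu$, set
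$$T_c(\alpha\,|\,\mu)=\inf\Big\{\int c\,d\pi:\ \pi_1=\alpha,\ \pi_2\le\mu\Big\},$$
where $\pi_1,\pi_2$ are the marginals of the measure $\pi$ on $M\times M$. This is a partial transportation problem, as in \cite{CM}. The {\it tail cost}
$$\tau_R(\nu,\mu)=T_c({\bf 1}_{M_R}\nu\,|\,\mu)$$
is the price of placing the tail of $\nu$ anywhere inside $\mu$, with the rest of $\nu$ ignored. It is non-increasing in $R$.

Placing a tail displaces other mass, and no triangle inequality is available to control this effect. Our first result shows that the two tails and the truncated cost can nevertheless be treated as three separate problems. It is in the spirit of the Mendelsohn--Dulmage theorem \cite{MD} on merging two matchings.

\head{Theorem 1.} {\it Let $\nu,\mu$ be probability measures on $M$, let $R>0$ and let $L=C(2R)$. Then
\begin{equation}\label{split}
T_c(\nu,\mu)\le T_{c\wedge L}(\nu,\mu)+\tau_R(\nu,\mu)+\tau_R(\mu,\nu),
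\end{equation}
and each of the three terms on the right is at most $T_c(\nu,\mu)$. Moreover,
\begin{equation}\label{tail}
\tau_R(\nu,\mu)\le\int_{M_R}\Phi_\mu\,d\nu
\end{equation}
whenever this integral does not exceed $1$.}

\medskip
Now fix $\mu$. A {\it weight} is a continuous function $\Psi:M\to[0,\infty)$ with $\int\Psi\,d\mu<\infty$. It defines the moment condition
\begin{equation}\label{mom}
\mu_n\Longrightarrow\mu\quad\text{and}\quad\int\Psi\,d\mu_n\to\int\Psi\,d\mu.
\end{equation}
We call $\Psi$ {\it sufficient} if \eqref{mom} implies $T_c(\mu_n,\mu)\to0$ for every sequence $(\mu_n)$ of probability measures, {\it necessary} if the reverse implication always holds, and {\it exact} if it is both.

We shall need the following quantization property of $\mu$:
\begin{equation}\tag{Q}
\begin{gathered}
\int C(d(y,F_n))\,\mu(dy)\to0\ \text{ for all non-empty finite sets }F_n\subset M\\
\text{such that }d(y,F_n)\to0\text{ for every }y\in\supp\mu.
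\end{gathered}
\end{equation}
This is essentially an integrability assumption. By dominated convergence, (Q) holds as soon as
\begin{equation}\label{F}
\int C(d(y,F)+\delta)\,\mu(dy)<\infty
\end{equation}
for some $\delta>0$ and some finite $F\subset\supp\mu$. Conversely, (Q) implies \eqref{F} with $\delta=0$.

Here is our main result.

\head{Theorem 2.} {\it Let $\mu$ be any probability measure on $M$.}

(i) {\it For every sequence $(\mu_n)$ of probability measures,
$$
T_c(\mu_n,\mu)\to0\Longleftrightarrow
\begin{cases}
(a)\ \mu_n\Longrightarrow\mu,\\
(b)\ \lim\limits_{R\to\infty}\limsup\limits_{n\to\infty}\big[\tau_R(\mu_n,\mu)+\tau_R(\mu,\mu_n)\big]=0.
\end{cases}
$$
Under {\rm (Q)}, the term $\tau_R(\mu,\mu_n)$ can be omitted.}

(ii) {\it A sufficient weight exists if and only if {\rm (Q)} holds. In that case $\Phi_\mu$ is a weight, and a weight $\Psi$ is sufficient if and only if $\Phi_\mu\le K(1+\Psi)$ for some $K$.}

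(iii) {\it A weight $\Psi$ is necessary if and only if there are a constant $K$ and a $\mu$-integrable $g:M\to[0,\infty]$ such that}
\begin{equation}\label{D}
\Psi(x)\le Kc(x,y)+g(y),\qquad x,y\in M.
\end{equation}

(iv) {\it An exact weight exists if and only if {\rm (Q)} holds and $\Phi_\mu$ satisfies an inequality of the form \eqref{D}. The exact weights are then the weights $\Psi$ with $K^{-1}\Phi_\mu\le1+\Psi\le K\Phi_\mu$ for some $K$.}

\head{Remark 1.} Part (iii) is close to known results in robust optimization. The function $\sup_x[\Psi(x)-Kc(x,y)]$ used in its proof comes from the duality of Blanchet and Murthy \cite{BM}; for $C(t)=t^p$, see also \cite[Theorem 2]{YKW}. We include it because it is needed for (iv). The question answered in (iv) is analogous to Lorentz's question \cite{Lo} of when a Lorentz space is an Orlicz space.

\medskip
The next corollary shows that the factor $2$ in \eqref{EH} is not needed. It also shows that doubling at infinity is exactly the condition under which moments describe the convergence for all sufficiently integrable limits.

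\head{Corollary 1.} (i) {\it Let $b\in\supp\mu$, $\delta>0$ and $\lambda>1$. Each of the functions $C(d(\cdot,b)+\delta)$ and $C(\lambda d(\cdot,a))$ is a sufficient weight whenever it is $\mu$-integrable.}

(ii) {\it If $\sup_{t\ge1}C(2t)/C(t)<\infty$, then $C(d(\cdot,a))$ is an exact weight whenever it is $\mu$-integrable.}

(iii) {\it If $\sup_{t\ge1}C(2t)/C(t)=\infty$, there are probability measures $\mu,\nu_n,\nu_n'$ on $\R$ such that $\int C(\lambda|x|)\,d\mu<\infty$ for all $\lambda>0$, both $\nu_n$ and $\nu_n'$ tend to $\mu$ in total variation, and}
$$\nu_n'-\mu=3(\nu_n-\mu),\qquad T_c(\nu_n,\mu)\to0,\qquad T_c(\nu_n',\mu)\to\infty.$$

In (iii), a $\mu$-integrable $\phi$ satisfies $\int\phi\,d\nu_n\to\int\phi\,d\mu$ if and only if it satisfies $\int\phi\,d\nu_n'\to\int\phi\,d\mu$. Hence no family of test functions, even one depending on $\mu$, can replace the tail costs in Theorem 2(i).

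\head{Remark 2.} In Theorems 1 and 2 and in Corollary 1(i), the positivity of $C$ on $(0,\infty)$ serves only to deduce weak convergence from $T_c(\mu_n,\mu)\to0$, an implication which can fail without it. Our sufficient conditions therefore hold for all the costs allowed in \cite{EH}.

\section{Applications to Limit Theorems}

In the first two subsections, $M=\R^k$ with the Euclidean norm, $a=0$, and $\gamma$ is the standard Gaussian measure.

\subsection{Gaussian limits}

The following result concerns arbitrary sequences converging to $\gamma$. In particular, it applies to normalized sums under any kind of dependence.

\head{Corollary 2.} {\it Let $C(t)=\exp(\beta t^q)-1$, with $\beta,q>0$. Then $\gamma$ has an exact weight if and only if $q<2$. In that case $\Psi(x)=\exp(r(x)^2/2)$ is exact, where $r=r(x)\ge0$ solves}
$$r+\big(r^2/(2\beta)\big)^{1/q}=|x|.$$

For $\beta=q=1$ we have $r^2/2=|x|+1-\sqrt{1+2|x|}$, which gives \eqref{exp}.

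\subsection{Sums of independent vectors}

Let $X_1,X_2,\dots$ be independent and identically distributed in $\R^k$, with mean zero and identity covariance. Let $S_n=X_1+\dots+X_n$, and let $\mu_n$ be the law of $Y_n=S_n/\sqrt n$.

On the line, rates in the CLT for the exponential cost are due to Rio \cite{Rio} and Zaitsev \cite{Z}; see \cite{DMR} and \cite{J} for other convex costs and for dependent summands. Faster costs appear in \cite[Theorem 3(ii)]{EH}, but under the hypothesis $\sum_jj^j\E X_1^{2j}<\infty$, which cannot hold with a positive variance since $\E X_1^{2j}\ge(\E X_1^2)^j$.

We settle the case of square-exponential growth, where by Corollary 2 there is no exact weight. Put
$$\Lambda(u)=\log\E e^{\langle u,X_1\rangle},\qquad\kappa(u)=\frac{\sqrt{2\Lambda(u)}}{|u|},\qquad\rho_*=\sup_u|\kappa(u)-1|,$$
where $\kappa(0)=1$ and infinite values are allowed.

\head{Theorem 3.} {\it Let $C(t)=\exp(t^2/(2\rho^2))-1$, with $\rho>0$. Then
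$$
T_c(\mu_n,\gamma)\to0\Longleftrightarrow
\begin{cases}
(a)\ |\kappa(u)-1|<\rho\ \text{ for all }u\in\R^k,\\
(b)\ T_c(\mu_m,\gamma)+T_c(\mu_{m+1},\gamma)<\infty\ \text{ for some }m.
\end{cases}
$$
If $\rho>\rho_*$, the convergence always holds. If $\rho<\rho_*$, then $T_c(\mu_n,\gamma)\to\infty$ at least exponentially fast.}

\medskip
Thus $(b)$ has to be checked only when $\rho=\rho_*$. The statement parallels the CLT in R\'enyi divergence of Bobkov, Chistyakov and G\"otze \cite{BCG}, where finiteness is combined with a strict upper bound on $\Lambda$. From that work we borrow the device of integrating powers of a normalized Laplace transform. Here the bound on $\Lambda$ is two-sided, and no density is required.

\head{Example 1.} Let $k=1$ and $\Pp(X_1=\pm1)=1/2$. Then $\Lambda(u)=\log\cosh u$, so $0<\kappa\le1$ and $\rho_*=1$. At $\rho=1$ condition $(a)$ holds. So does $(b)$: in the monotone coupling with $Z\sim\gamma$ we have $|Y_m-Z|=|Z|-\sqrt m$ for large $|Z|$, and $\E e^{(|Z|-\sqrt m)^2/2}<\infty$. Hence the CLT holds for $C(t)=e^{\beta t^2}-1$ if and only if $\beta\le1/2$. By comparison, the Gaussian integral in \eqref{EH} is finite only for $\beta<1/8$.

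\head{Example 2.} Let $k=1$ and let $X_1$ have law $\frac34\delta_0+\frac14N(0,4)$. Then $e^{\Lambda(u)}=\frac34+\frac14e^{2u^2}$, so $1\le\kappa<2$ and $\rho_*=1$. At $\rho=1$ condition $(a)$ holds, but $T_c(\mu_n,\gamma)=\infty$ for all $n$. Indeed, by \eqref{up} below, a finite value would force $e^{\Lambda(u)-2u^2}\to0$ as $|u|\to\infty$. So $(b)$ cannot be dropped.

\head{Remark 3.} If $X_1$ is not Gaussian, then $\rho_*>0$. Comparison with a cost having $\rho<\rho_*$ then shows that $T_c(\mu_n,\gamma)\to\infty$ for every $C$ with $t^{-2}\log C(t)\to\infty$.

\subsection{Empirical measures}

Theorem 2(i) also gives a strong law under the weakest possible hypothesis. Rates, under stronger assumptions, are in \cite{LPW} and \cite{SH}.

\head{Corollary 3.} {\it Let $\hat\mu_n$ be the empirical measures of an independent sequence with common law $\mu$ on $M$. Either $T_c(\hat\mu_n,\mu)=\infty$ almost surely for every $n$, or $T_c(\hat\mu_n,\mu)\to0$ almost surely.}

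\section{Proofs}

The function $s\mapsto s\,\mu\{y:c(x,y)\le s\}$ is non-decreasing, right-continuous and unbounded. So the minimum in \eqref{Phi} exists and is at least $1$, and
\begin{equation}\label{U}
\mu(U_x)\ge1/\Phi_\mu(x),\qquad\text{where }U_x=\{y:c(x,y)\le\Phi_\mu(x)\}.
\end{equation}
Since $c(x,\cdot)\le C(d(x,b)+r)$ on $B(b,r)$, we also have, for all $b\in M$ and $r>0$,
\begin{equation}\label{ball}
\Phi_\mu(x)\le\max\big\{C(d(x,b)+r),\ 1/\mu(B(b,r))\big\}.
\end{equation}

\head{Lemma 1.} {\it The function $\Phi_\mu$ is continuous. Let $F=\{\xi_1,\dots,\xi_m\}$, where the $\xi_j$ are independent with law $\mu$. If $\int C(d(y,F))\,\mu(dy)<\infty$ with positive probability, then $\int\Phi_\mu\,d\mu<\infty$.}

\begin{proof}
Let $x_n\to x$. If $s>\Phi_\mu(x)$, Fatou's lemma gives
$$\liminf_n\mu\{c(x_n,\cdot)\le s\}\ge\mu(U_x)>1/s,$$
so $\Phi_\mu(x_n)\le s$ eventually. If $0<s<\Phi_\mu(x)$, then
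$$\limsup_n\mu\{c(x_n,\cdot)\le s\}\le\mu\{c(x,\cdot)\le s\}<1/s,$$
so $\Phi_\mu(x_n)>s$ eventually. This proves continuity.

Next, choose an event $A$ of probability $p>0$ on which $\int C(d(y,F))\,\mu(dy)$ is bounded. Then $h(y)=\E[C(d(y,F))\mid A]$ is $\mu$-integrable. If $h(y)<\infty$, put $s=2h(y)+2m/p$. The union bound and Markov's inequality give
$$m\,\mu\{c(y,\cdot)\le s\}\ge\Pp\big(C(d(y,F))\le s\big)\ge p/2\ge m/s.$$
Hence $\Phi_\mu\le2h+2m/p$.
\end{proof}

\head{Lemma 2.} {\it Let $\alpha,\alpha'$ be measures whose sum has mass at most one, and let $I=\int\Phi_\mu\,d\alpha$. If $I+\alpha'(M)\Phi_\mu(x)\le1$ for $\alpha$-almost all $x$, then}
$$T_c(\alpha+\alpha'\,|\,\mu)\le I+T_c(\alpha'\,|\,\mu).$$

\begin{proof}
We may assume $\alpha\ne0$, so that $0<I\le1$. Let $\pi'$ be admissible for $T_c(\alpha'\,|\,\mu)$, and let $\mu'=\mu-\pi_2'$ be the unused part of $\mu$. By \eqref{U}, for $\alpha$-almost all $x$,
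$$\mu'(U_x)\ge\frac1{\Phi_\mu(x)}-\alpha'(M)\ge\frac I{\Phi_\mu(x)}.$$
Define
$$\pi(dx,dy)=\frac{{\bf 1}_{U_x}(y)}{\mu'(U_x)}\,\alpha(dx)\,\mu'(dy).$$
Then $\pi_1=\alpha$ and $\pi_2\le I^{-1}(\int\Phi_\mu\,d\alpha)\,\mu'=\mu'$. Also $\int c\,d\pi\le I$, by the definition of $U_x$. Thus $\pi+\pi'$ is admissible for $\alpha+\alpha'$, and we take the infimum over $\pi'$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem 1.}]
The restriction of a coupling of $\nu$ and $\mu$ to $M_R\times M$ is admissible for $\tau_R(\nu,\mu)$. By this, symmetry and $c\wedge L\le c$, each of the three terms is at most $T_c(\nu,\mu)$. The bound \eqref{tail} is Lemma 2 with $\alpha'=0$.

For \eqref{split} we use the Kantorovich duality \cite[Theorem 5.10(i)]{V}: whether finite or not, $T_c(\nu,\mu)$ is the supremum of $\int f\,d\nu-\int g\,d\mu$ over bounded continuous $f,g$ with $f(x)-g(y)\le c(x,y)$ for all $x,y$. Take such a pair, and subtract a common constant so that $\inf_{B(a,R)}g=0$. Since $c\le L$ on $B(a,R)\times B(a,R)$,
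$$g\ge0\quad\text{and}\quad f\le L\qquad\text{on }B(a,R).$$
Write $s=\theta_1(s)+\theta_2(s)+\theta_3(s)$, where
$$\theta_1(s)=(s-L)_+,\qquad\theta_2(s)=s_+\wedge L,\qquad\theta_3(s)=s\wedge0,$$
and put $f_i=\theta_i\circ f$, $g_i=\theta_i\circ g$. Each $\theta_i$ is non-decreasing and $1$-Lipschitz, so
$$f_i(x)-g_i(y)\le(f(x)-g(y))_+\le c(x,y).$$

The function $f_1$ vanishes outside $M_R$, and $g_1\ge0$. Hence, for every $\pi$ admissible for $\tau_R(\nu,\mu)$,
$$\int f_1\,d\nu-\int g_1\,d\mu\le\int(f_1(x)-g_1(y))\,d\pi\le\int c\,d\pi.$$
The first pair therefore contributes at most $\tau_R(\nu,\mu)$. Likewise, $-g_3$ vanishes outside $M_R$ and $-f_3\ge0$, so the same argument gives
$$\int(-g_3)\,d\mu-\int(-f_3)\,d\nu\le\tau_R(\mu,\nu).$$
Finally, $f_2(x)-g_2(y)\le c(x,y)\wedge L$, so the second pair contributes at most $T_{c\wedge L}(\nu,\mu)$. Adding the three bounds proves \eqref{split}.
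\end{proof}

\begin{proof}[{\bf Proof of Theorem 2.}]
Fix a sequence $(b_j)$ in $\supp\mu$ which is dense there.

\smallskip
(i) Let $T_c(\mu_n,\mu)\to0$. Then $(b)$ follows from Theorem 1. There are couplings $\pi^{n}$ with $\pi^{n}(d>\varepsilon)\le\int c\,d\pi^{n}/C(\varepsilon)\to0$ for all $\varepsilon>0$, which gives $(a)$. Conversely, under $(a)$, Skorokhod's representation and bounded convergence give $T_{c\wedge L}(\mu_n,\mu)\to0$ for each $L$. Then $(b)$ and \eqref{split} yield $T_c(\mu_n,\mu)\to0$.

It remains to show that (Q) and $(a)$ imply
\begin{equation}\label{second}
\lim_{R\to\infty}\limsup_n\tau_R(\mu,\mu_n)=0.
\end{equation}
Fix $\varepsilon>0$. There is an $m$ such that
$$\int C\big(d(y,\{x_1,\dots,x_m\})\big)\,\mu(dy)\le\varepsilon$$
whenever each $x_j$ lies in the open ball $V_j$ of center $b_j$ and radius $1/m$. Otherwise the exceptional sets, one for each $m$, would contradict (Q). By $(a)$, there is a $p>0$ with $\mu_n(V_j)\ge p$ for all $j\le m$ and all large $n$.

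For such $n$, take independent $Y\sim\mu$ and $\zeta_j\sim\mu_n(\cdot\mid V_j)$, $j\le m$. Let $\zeta$ be the first of the $\zeta_j$ nearest to $Y$. Then $\E c(Y,\zeta)\le\varepsilon$, and for every Borel set $A$,
$$\Pp(Y\in M_R,\ \zeta\in A)\le\sum_{j\le m}\mu(M_R)\,\Pp(\zeta_j\in A)\le\frac{m\,\mu(M_R)}p\,\mu_n(A).$$
Once $\mu(M_R)\le p/m$, the law of $(Y,\zeta)$ restricted to $M_R\times M$ is admissible for $\tau_R(\mu,\mu_n)$. This proves \eqref{second}.

\smallskip
(ii) If $\mu_n\Longrightarrow\mu$ and $\Psi$ is a weight, the integrals of $\Psi\wedge L$ converge for each $L$. So, given weak convergence, \eqref{mom} is equivalent to
\begin{equation}\label{UI}
\lim_{L\to\infty}\limsup_n\int(\Psi-L)_+\,d\mu_n=0.
\end{equation}

Assume (Q). An independent sequence with law $\mu$ is almost surely dense in $\supp\mu$. Hence the hypothesis of Lemma 1 holds for some $m$, and $\Phi_\mu$ is a weight. Let $\Psi$ be a weight with $\Phi_\mu\le K(1+\Psi)$, and assume \eqref{mom}. We have
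$$\int_{M_R}\Phi_\mu\,d\mu_n\le K(1+L)\mu_n(M_R)+K\int(\Psi-L)_+\,d\mu_n.$$
Tightness, \eqref{UI} and \eqref{tail} give $\lim_R\limsup_n\tau_R(\mu_n,\mu)=0$. By (i), $\Psi$ is sufficient.

Conversely, let $\Psi$ be a sufficient weight. To prove (Q), let $F_n$ be as in that condition, and consider the metric
$$d'(x,y)=(d(x,y)\wedge1)+|\Psi(x)-\Psi(y)|.$$
By continuity of $\Psi$, $d'(y,F_n)\to0$ on $\supp\mu$. Also, $d'(y,F_n)$ is dominated by the integrable function $d'(y,b_1)+\sup_nd'(b_1,F_n)$. Hence $\int d'(y,F_n)\,\mu(dy)\to0$. It follows that the images $\mu_n$ of $\mu$ under Borel $d'$-nearest point maps $M\to F_n$ satisfy \eqref{mom}. Since $\mu_n$ is carried by $F_n$,
$$\int C(d(y,F_n))\,\mu(dy)\le T_c(\mu_n,\mu)\to0.$$

Suppose finally that $\Phi_\mu/(1+\Psi)$ is unbounded. Choose $x_n$ such that $s_n=\Phi_\mu(x_n)/2\ge2n(1+\Psi(x_n))$. The measures
$$\mu_n=(1-2/s_n)\mu+(2/s_n)\delta_{x_n}$$
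satisfy \eqref{mom}. But $\mu\{c(x_n,\cdot)\le s_n\}<1/s_n$. So every coupling moves a mass of at least $1/s_n$ from $x_n$ at a unit cost above $s_n$. Thus $T_c(\mu_n,\mu)\ge1$, which contradicts sufficiency.

\smallskip
(iii) From \eqref{D} we get $(\Psi(x)-L)_+\le Kc(x,y)+(g(y)-L)_+$, and so
$$\int(\Psi-L)_+\,d\mu_n\le KT_c(\mu_n,\mu)+\int(g-L)_+\,d\mu.$$
By (i) and \eqref{UI}, $\Psi$ is necessary.

Suppose that \eqref{D} holds for no $K$ and $g$. Then, for each $n$, the lower semicontinuous function $g_n(y)=\sup_x[\Psi(x)-nc(x,y)]\ge\Psi(y)$ has infinite integral. Let $(x_j)$ be dense in $M$. As $m\to\infty$, the maxima over $x\in\{y,x_1,\dots,x_m\}$ increase to $g_n(y)$. By monotone convergence, there are an $m$ and a Borel map $h$, with $h(y)\in\{y,x_1,\dots,x_m\}$, such that
$$\int\big[\Psi(h(y))-nc(h(y),y)\big]\,\mu(dy)\ge1+\int\Psi\,d\mu.$$
The number $\Delta=\int(\Psi\circ h-\Psi)\,d\mu$ is finite, and $\Delta\ge1+n\int c(h(y),y)\,\mu(dy)$. Put
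$$\mu_n=(1-\Delta^{-1})\mu+\Delta^{-1}\mu\circ h^{-1}.$$
Then $T_c(\mu_n,\mu)\le1/n$, while $\int\Psi\,d\mu_n=\int\Psi\,d\mu+1$. So $\Psi$ is not necessary.

\smallskip
(iv) Let $\Psi$ be exact. By (ii), (Q) holds and $\Phi_\mu\le K(1+\Psi)$. By (iii), $\Psi$ satisfies \eqref{D}, and hence so does $\Phi_\mu$. Averaging \eqref{D} over $y\in U_x$ with respect to $\mu$ and using \eqref{U}, we also get
$$\Psi(x)\le\Big(K+\int g\,d\mu\Big)\Phi_\mu(x).$$
Conversely, if (Q) holds and $\Phi_\mu$ satisfies \eqref{D}, then (ii) and (iii) show that $\Phi_\mu$ is exact, as is every weight $\Psi$ with $1+\Psi$ comparable to $\Phi_\mu$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary 1.}]
(i) For the first function, (Q) follows from \eqref{F} with $F=\{b\}$, and the bound required in Theorem 2(ii) follows from \eqref{ball} with $r=\delta$. The second function dominates the first outside a bounded set.

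(ii) Now $C(2t)\le K(1+C(t))$ for all $t\ge0$. Hence $C(d(x,b)+1)\le K(1+C(d(x,a)))$, which gives sufficiency as in (i). Also $C(d(x,a))\le K(1+c(x,y)+C(d(y,a)))$, which is \eqref{D}.

(iii) For every $\varepsilon>0$ the ratio $C((1+\varepsilon)t)/C(t)$ is unbounded as $t\to\infty$, since otherwise iteration would bound $C(2t)/C(t)$. Set $y_0=0$, and choose an increasing sequence $(t_n)_{n\ge1}$ such that $C(t_1)\ge4$ and
$$y_n:=t_n/n\ge2y_{n-1},\qquad C(t_n+y_n/2)\ge4^nC(t_n).$$
Let $m_n=2^{-n}/C(t_n)$ for $n\ge1$, let $m_0=1-\sum_{n\ge1}m_n\ge3/4$, and let $x_n=y_n+t_n$. Define the probability measures
$$\mu=\sum_{j\ge0}m_j\delta_{y_j},\quad\nu_n=\mu+m_n(\delta_{x_n}-\delta_0),\quad\nu_n'=\mu+3m_n(\delta_{x_n}-\delta_0).$$
Since $m_nC(\lambda y_n)\le2^{-n}$ for $n\ge\lambda$, the stated moments are finite. Moving the mass $m_n$ from $x_n$ to $y_n$, and the same mass from $y_n$ to $0$, shows that $T_c(\nu_n,\mu)\le2^{1-n}$.

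On the other hand, $\mu[y_n,\infty)\le2m_n$. So a coupling of $\nu_n'$ and $\mu$ moves at least $m_n$ from $x_n$ to $[0,y_{n-1}]$. This gives $T_c(\nu_n',\mu)\ge m_nC(t_n+y_n/2)\ge2^n$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary 2.}]
Let $F=\{\pm3\sqrt k\,e_i:i\le k\}$, where $(e_i)$ is the standard basis. Then $d(y,F)^2\le|y|^2-6|y|+9k$, so $d(y,F)+1\le|y|-1$ for large $|y|$. By \eqref{F},
\begin{equation}\label{gQ}
\gamma\text{ satisfies (Q) whenever }C(t)\le Ke^{t^2/2}.
\end{equation}
If $q>2$, then $\int C(d(y,F))\,\gamma(dy)=\infty$ for every finite $F$. So (Q) fails, and there is no exact weight.

Let $q<2$. Put $h=(r^2/(2\beta))^{1/q}$, so that $|x|=r+h$, and put $\eta=(k+2)r^{-1}\log r$. As $r\to\infty$, we have $\eta h^{q-1}=O(r^{1-2/q}\log r)\to0$, and therefore
\begin{equation}\label{flat}
C(h\pm2\eta)\sim e^{r^2/2}=\Psi(x).
\end{equation}
Let $r$ be large and $b=(r-\eta)x/|x|$. Then
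$$\gamma(B(b,1/r))\ge K^{-1}r^{-k}e^{-(r-\eta+1/r)^2/2}\ge e^{-r^2/2},$$
and $|x-b|+1/r\le h+2\eta$. By \eqref{ball}, \eqref{flat} and continuity, $\Phi_\gamma\le K\Psi$ on $\R^k$.

Next, $g(y)=(1+|y|)^{-k-1}e^{|y|^2/2}$ is $\gamma$-integrable and eventually increasing in $|y|$. Let $r$ be large again. If $|y|\le r+\eta$, then $|x-y|\ge h-\eta$, and \eqref{flat} gives $\Psi(x)\le2c(x,y)$. If $|y|>r+\eta$, then
$$g(y)\ge(1+r+\eta)^{-k-1}r^{k+2}e^{r^2/2}\ge\Psi(x).$$
Hence $\Psi(x)\le2c(x,y)+g(y)+K$ for all $x,y$. Taking $x=y$ shows that $\Psi$ is a weight. It is exact by \eqref{gQ} and Theorem 2(ii), (iii).

Let $q=2$, and suppose that $\Phi_\gamma$ satisfies \eqref{D} with a fixed $K\ge1$. For $|y|=r$ large, put $s=e^{r^2/2}$, and define $t,t'$ by $C(t)=s$ and $C(t')=s/(2K)$. Then $\beta(t^2-t'^2)\le\log(2K)$ and $t\ge r/\sqrt{2\beta}$, so $t-t'=O(1/r)$. Let $x=(r+t')y/r$. The ball $B(x,t)=\{c(x,\cdot)\le s\}$ lies in a half-space at distance $r-(t-t')$ from the origin. Its Gaussian measure is thus $O(r^{-1}e^{-r^2/2})$, which is less than $1/s$ for large $r$. Consequently $\Phi_\gamma(x)>s$, and
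$$g(y)\ge\Phi_\gamma(x)-Kc(x,y)\ge\tfrac12e^{|y|^2/2}.$$
This contradicts the integrability of $g$. By Theorem 2(iv), there is no exact weight.
\end{proof}

\begin{proof}[{\bf Proof of Theorem 3.}]
Put $\sigma=1+\rho$ and $\omega=1-\rho$. For a random vector $D$, let
\begin{equation}\label{psi}
\psi_D(w)=\E e^{\langle w,D\rangle-\rho^2|w|^2/2}
=\E\Big[e^{|D|^2/(2\rho^2)}\,e^{-\rho^2|w-D/\rho^2|^2/2}\Big].
\end{equation}
The second expression shows that
\begin{equation}\label{psib}
\psi_D(w)\le\E C(|D|)+\E e^{-\rho^2|w-D/\rho^2|^2/2}.
\end{equation}
It also shows that, if $\E C(|D|)<\infty$, then $\psi_D$ is Lebesgue integrable and vanishes at infinity.

\smallskip
{\it Step 1: necessity and divergence.}
Write a coupling of $\mu_n$ and $\gamma$ as $Y_n=Z+D$, with $Z\sim\gamma$, and let $v=\sqrt n\,u$. H\"older's inequality with exponents $\sigma$ and $\sigma/\rho$, applied to $e^{n\Lambda(u)}=\E[e^{\langle v,Z\rangle}e^{\langle v,D\rangle}]$, gives
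\begin{equation}\label{up}
\exp\big\{n\big(\Lambda(u)-\sigma^2|u|^2/2\big)\big\}\le\psi_D(\sigma\sqrt n\,u/\rho)^{\rho/\sigma}.
\end{equation}
If $\rho<1$, the exponents $1/\omega$ and $1/\rho$, applied to $e^{\omega^2|v|^2/2}=\E[e^{\omega\langle v,Y_n\rangle}e^{-\omega\langle v,D\rangle}]$, give
\begin{equation}\label{low}
\exp\big\{n\big(\omega^2|u|^2/2-\Lambda(u)\big)\big\}\le\psi_D(-\omega\sqrt n\,u/\rho)^{\rho/\omega}.
\end{equation}

Suppose that $T_c(\mu_n,\gamma)\to0$. Then $(b)$ is clear. Choose the couplings so that $\E C(|D|)\to0$ as $n\to\infty$; in particular $D\to0$ in probability. For $u\ne0$, \eqref{psib} shows that the right sides of \eqref{up} and \eqref{low} tend to $0$. Hence $\kappa(u)<\sigma$, and $\kappa(u)>\omega$ if $\rho<1$. If $\rho\ge1$, then $\kappa(u)>0\ge\omega$ by the strict Jensen inequality. This proves $(a)$.

If $\rho<\rho_*$, then for some $u$ either $\kappa(u)>\sigma$, or $\rho<1$ and $\kappa(u)<\omega$. The left side of \eqref{up} or \eqref{low} is then infinite or grows exponentially. Since $\psi_D\le1+\E C(|D|)$ for every coupling, $T_c(\mu_n,\gamma)$ grows at least exponentially.

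\smallskip
From now on assume $(a)$. Then $\Lambda$ is finite and smooth, and $\kappa$ is continuous. We verify the conditions of Theorem 2(i). Weak convergence is the classical CLT. We must bound $\tau_R(\nu_n,\nu_n')$ for the pair $(\nu_n,\nu_n')=(\mu_n,\gamma)$. By \eqref{gQ}, the pair $(\nu_n,\nu_n')=(\gamma,\mu_n)$ has to be considered only when $\rho<1$.

\smallskip
{\it Step 2: estimates up to the scale $\sqrt n$.}
Let $0<A<\infty$; if $\rho>\rho_*$, we also allow $A=\infty$. We claim that, for each of these pairs, there are $0<p<p'$ and $K,R_0,n_0$ such that, for $n\ge n_0$,
\begin{equation}\label{claim}
\begin{aligned}
\Phi_{\nu_n'}(z)&\le e^{p|z|^2}&&\text{if }R_0\le|z|\le A\sqrt n,\\
\nu_n(M_t)&\le Ke^{-p't^2}&&\text{if }0\le t\le A\sqrt n.
\end{aligned}
\end{equation}

Consider first $(\mu_n,\gamma)$. Let $s=\sup_{|u|\le A}\kappa(u)\in[1,\sigma)$. For a unit vector $v$ and $0\le t\le A\sqrt n$, the exponential Markov inequality with $u=tv/(s^2\sqrt n)$ gives
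$$\Pp(\langle v,Y_n\rangle\ge t)\le e^{-t^2/(2s^2)}.$$
Fix $\theta\in(s/\sigma,1)$, and finitely many unit vectors $v_i$ with $\max_i\langle v_i,x\rangle\ge\theta|x|$ for all $x$. A union bound gives the second line of \eqref{claim}, with $p'=\theta^2/(2s^2)>1/(2\sigma^2)$. By \eqref{ball} with $b=z/\sigma$ and $r=1$,
$$\log\Phi_\gamma(z)\le|z|^2/(2\sigma^2)+K(1+|z|).$$
So the first line holds with any $p\in(1/(2\sigma^2),p')$.

Now let $\rho<1$, and consider $(\gamma,\mu_n)$. We bound $\mu_n$ from below by Cram\'er's change of measure. This time let
$$s=\inf\{\kappa(u):|u|\le2A/\omega^2\}\in(\omega,1].$$
Fix $x$ with $|x|\le A\sqrt n$. Since $\Lambda(u)\ge\omega^2|u|^2/2$, the function $\sqrt n\langle u,x\rangle-n\Lambda(u)$ attains its maximum $J\ge0$ at some $u$. At this point,
$$\sqrt n\,\nabla\Lambda(u)=x,\qquad\sqrt n\,|u|\le2|x|/\omega^2,\qquad J\le|x|^2/(2s^2).$$
The second relation follows from $J\ge0$. It implies $\kappa(u)\ge s$, which gives the third.

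Let $\Pp_u$ have density $\exp(\langle u,S_n\rangle-n\Lambda(u))$ with respect to $\Pp$. Under $\Pp_u$, the vectors $X_1,\dots,X_n$ are independent and identically distributed, and $\E_uY_n=x$. Since $\kappa$ is bounded, $X_1$ is subgaussian, so $\E e^{2\varepsilon|X_1|^2}<\infty$ for some $\varepsilon>0$. By Jensen's inequality and $\Lambda\ge0$,
$$\varepsilon\E_u|X_1|^2\le\log\E e^{\langle u,X_1\rangle+\varepsilon|X_1|^2}\le\frac{|u|^2}{4\varepsilon}+\log\E e^{2\varepsilon|X_1|^2}.$$
Hence $\E_u|Y_n-x|^2\le\E_u|X_1|^2\le r^2/2$, where $r=K_1(1+|x|/\sqrt n)$ and $K_1$ depends on neither $n$ nor $x$. Chebyshev's inequality gives $\Pp_u(|Y_n-x|\le r)\ge1/2$. On this event the density is at most $\exp(J+\sqrt n|u|r)$. Therefore
$$\mu_n(B(x,r))\ge\tfrac12\exp\big\{-|x|^2/(2s^2)-2|x|r/\omega^2\big\}.$$
Fix $\theta\in(\omega,s)$. For $|z|\le A\sqrt n$, we use this bound at $x=\theta z$ in \eqref{ball}, and get
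$$\log\Phi_{\mu_n}(z)\le\max\Big\{\frac{((1-\theta)|z|+r)^2}{2\rho^2},\ \log2+\frac{\theta^2|z|^2}{2s^2}+\frac{2|z|r}{\omega^2}\Big\}.$$
Here $1-\theta<\rho$ and $\theta<s$. Moreover, $r/|z|\le K_1(R_0^{-1}+n_0^{-1/2})$ for $|z|\ge R_0$ and $n\ge n_0$. For large $R_0$ and $n_0$, the first line of \eqref{claim} thus holds with some $p<1/2$. The second holds with any $p'\in(p,1/2)$. The claim is proved.

\smallskip
{\it Step 3: reduction to the far tails.}
Let $R\ge R_0$ be an integer and $n\ge n_0$. Let $\alpha$ be the restriction of $\nu_n$ to $\{R<|z|\le A\sqrt n\}$, and $\alpha'$ its restriction to $M_{A\sqrt n}$ (so $\alpha'=0$ if $A=\infty$). Summing \eqref{claim} over shells of unit width gives
$$\int\Phi_{\nu_n'}\,d\alpha\le\varepsilon_R:=K\sum_{j\ge R}e^{p(j+1)^2-p'j^2},$$
and $\varepsilon_R\to0$ as $R\to\infty$. If $A<\infty$, then \eqref{claim} also gives $\alpha'(M)\Phi_{\nu_n'}\le Ke^{(p-p')A^2n}$, $\alpha$-almost everywhere. So Lemma 2 applies when $\varepsilon_R\le1/2$ and $n$ is large, and it yields
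\begin{equation}\label{red}
\tau_R(\nu_n,\nu_n')\le\varepsilon_R+\tau_{A\sqrt n}(\nu_n,\nu_n').
\end{equation}
If $\rho>\rho_*$, we take $A=\infty$. The last term is then absent, and Theorem 2(i) gives the convergence.

\smallskip
{\it Step 4: the far tails.}
Assume $(a)$ and $(b)$. By \eqref{red}, it is enough to find a finite $A$ for which $\tau_{A\sqrt n}(\mu_n,\gamma)$ and $\tau_{A\sqrt n}(\gamma,\mu_n)$ tend to $0$.

For $i=m,m+1$, take a coupling of $\mu_i$ and $\gamma$ with finite cost, and let $D_i$ be the difference of the coupled vectors. The function
$$\chi(u)=\max_{i=m,m+1}\psi_{D_i}(\sqrt i\,u)$$
is integrable, and there is an $H>0$ with $\chi(u)\le1/2$ for $|u|\ge H$.

Every $n\ge m^2$ can be written as $n_1+\dots+n_N$, with $n_j\in\{m,m+1\}$ and $N\ge n/(m+1)$. Add independent copies of the corresponding couplings, with coefficients $\sqrt{n_j/n}$. This gives a coupling $Y_n=Z+D$ of $\mu_n$ and $\gamma$ for which
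$$\psi_D(\sqrt n\,u)=\prod_{j\le N}\psi_{D_{n_j}}(\sqrt{n_j}\,u)\le\chi(u)^N.$$
On the event $G_n=\{|D|\ge\rho^2H\sqrt n\}$, the set $\{w:|w|\ge H\sqrt n\}$ contains a half-space whose boundary passes through $D/\rho^2$. Integrating \eqref{psi} over this set, we obtain
$$\frac12\Big(\frac{2\pi}{\rho^2}\Big)^{k/2}\E\big[e^{|D|^2/(2\rho^2)}{\bf 1}_{G_n}\big]\le n^{k/2}\,2^{1-N}\int\chi(u)\,du\to0.$$
Outside $G_n$, we have $C(|D|)\le e^{\rho^2H^2n/2}$.

Let $G_n'=\{\max(|Y_n|,|Z|)>A\sqrt n\}$. Since $\kappa\le\sigma$, the exponential Markov inequality in each coordinate gives $\Pp(G_n')\le4ke^{-A^2n/(2k\sigma^2)}$. Choose $A>\sqrt k\,\sigma\rho H$. Then
$$\E\big[C(|D|){\bf 1}_{G_n'}\big]\le\E\big[C(|D|){\bf 1}_{G_n}\big]+e^{\rho^2H^2n/2}\,\Pp(G_n')\to0.$$
Restricting the coupling to $\{|Y_n|>A\sqrt n\}$, or to $\{|Z|>A\sqrt n\}$, shows that the left side bounds both tail costs. This finishes the proof.
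\end{proof}

\begin{proof}[{\bf Proof of Corollary 3.}]
Denote the sample by $(\xi_j)$, and suppose that $T_c(\hat\mu_m,\mu)<\infty$ with positive probability for some $m$. On that event, $F=\{\xi_1,\dots,\xi_m\}$ satisfies $\int C(d(y,F))\,\mu(dy)<\infty$. So $\Phi_\mu$ is integrable by Lemma 1. By the strong law of large numbers and \eqref{tail}, almost surely $\hat\mu_n\Longrightarrow\mu$ and $\lim_R\limsup_n\tau_R(\hat\mu_n,\mu)=0$.

Fix $\varepsilon>0$. For some $R_0$, the inequality $\int_{M_{R_0}}C(d(y,F))\,\mu(dy)\le\varepsilon$ has probability $p>0$. Cut the sample into consecutive blocks of length $m$, and call a block good if it satisfies this inequality. Almost surely, the number $N$ of good blocks among the first $n$ observations is asymptotic to $pn/m$.

Take $R\ge R_0$ with $\mu(M_R)<p/m$. Divide ${\bf 1}_{M_R}\mu$ into $N$ identical parts, one for each good block, and send each part to its block by a nearest point map. The total cost is at most $\varepsilon$. Each observation receives a mass of at most $\mu(M_R)/N$, which is below $1/n$ for large $n$. Hence $\limsup_n\tau_R(\mu,\hat\mu_n)\le\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence, and apply Theorem 2(i).
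\end{proof}

\end{document}
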